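# Exponential Consistency of End-to-End Wasserstein Metric Learning by a Single Covering Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ning and Shi learn the metric of a Wasserstein distributionally robust controller from sampled closed-loop trajectories. Their main convergence theorem says that an empirical stationary point is close to the population stationary set, except with exponentially small probability. Its proof combines a trajectory Lipschitz estimate, a decomposition into Hölder continuous pieces, a uniform exponential law for set-valued mappings, and an assumed error bound. We replace these four steps by one short lemma, proved by separation, Hoeffding's inequality and compactness. The lemma applies to any bounded, measurable, convex-valued random mapping with closed graph on a compact set. We retain the original setting of i.i.d. scenarios, locally Lipschitz losses, a compact convex parameter set and a bounded multiplier interval. Neither the error bound nor the Hölder condition is needed. When the subgradients and constraint values are uniformly bounded, the lemma also gives the same rate for KKT points with a common multiplier.

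## 1 Introduction

A Wasserstein distributionally robust controller depends on the metric that defines its ambiguity set. Wu, Ning and Shi [1] parameterize this metric by a positive definite matrix and tune it on a sample average approximation (SAA) of the closed-loop cost. Their analysis culminates in Theorem 8 of [1], which they call their main convergence rate result. It bounds by $c(\epsilon)e^{-\beta(\epsilon)N}$ the probability that a stationary point computed from $N$ scenarios is at least $\epsilon$ away from the population stationary set. That theorem is the subject of this paper.

The proof in [1] follows Ralph and Xu [2], the closest earlier work. It first shows that the empirical stationarity mapping approaches its expectation uniformly, and then transfers this estimate to solutions. The uniform estimate uses piecewise Hölder continuity. Related exponential bounds use calmness [3] or Lipschitz continuity [4], and concentration inequalities for averages of set-valued mappings appear in [5].

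Almost sure consistency requires less. Shapiro and Xu [6] and Norkin and Wets [7] obtain it from outer semicontinuity and an integrable bound. Le [8] treats weakly convergent distributions under joint outer semicontinuity. These results give no rate. The uniform approach cannot supply one at this level of generality, because Tian and Royset [9] show that the uniform law can fail for bounded Clarke subdifferentials.

In this paper, we obtain the rate without a uniform law. A point outside the graph of the expected mapping is separated from the corresponding expected value in some direction. By semicontinuity, the same direction works on a neighborhood of that point. One scalar Hoeffding bound therefore excludes the whole neighborhood, and finitely many neighborhoods suffice.

The covering technique is not new. It is Wald's consistency argument [10], applied here to support functions. Enlarging a random mapping over a small ball is used in [6,7]. A covering argument for empty values appears in the proof of [4, Theorem 2.4(a)].

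The contributions are as follows.

- We give a short proof of the exponential rate for bounded, measurable, convex-valued mappings with closed graph on a compact convex set (Lemma 1 and Theorem 1).
- We deduce Theorem 8 of [1], in its original setting, without its error bound, Hölder or bounded-support hypotheses (Theorem 2). The bound covers all empirical solutions and all $N\ge1$. No result of [1] or [2] is used.
- We point out that the mapping in [1] chooses a multiplier separately for each scenario, which makes it degenerate. Under uniform bounds on subgradients and constraint values, we also prove the rate for the usual KKT system with one bounded multiplier (Theorem 3).

**Notation:** We write $\|C\|=\sup_{x\in C}\|x\|$, $d(x,C)=\inf_{x'\in C}\|x-x'\|$ and $s(C,u)=\sup_{x\in C}\langle x,u\rangle$, with $d(x,\varnothing)=+\infty$ and $s(\varnothing,u)=-\infty$. For nonempty sets, $\mathbb D(C_1,C_2)=\sup_{x\in C_1}d(x,C_2)$, and $\mathbb H$ is the Hausdorff distance. The closed ball of radius $R$ about the origin is $\mathcal B_R$. The normal cone of a closed convex set $C$ is $\mathcal N_C$, and $\partial^c$ is the Clarke subdifferential in $\tau$. The expectation of a random set is the set of means of its integrable selections. Prob denotes outer probability when an event is not known to be measurable.

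## 2 Problem Formulation

### 2.1 The outer-level problem

The decision variable $\tau=(\Lambda,\alpha,\kappa)$ consists of the metric matrix, a CVaR threshold and a slack. It ranges over a nonempty compact convex set $\widetilde{\mathcal M}\subset\mathbb R^n$. A scenario $\xi=(x_0,\mathbf w)$ consists of an initial state and a disturbance sequence, and lies in a Borel subset $\widetilde\Xi$ of a Euclidean space. The metric learning problem is

$$
\min_{\tau\in\widetilde{\mathcal M}}\ \mathbb E[\widetilde F(\tau,\xi)]\quad\text{s.t.}\quad \mathbb E[\widehat G(\tau,\xi)]=0 .
$$

Here $\widetilde F$ is the closed-loop cost and $\widehat G=\widetilde G+\kappa$ is the CVaR integrand plus the slack. As in [1, Section 5.2], these functions do not depend on $N$, and the scenarios $\xi^1,\xi^2,\dots$ are i.i.d. We use only the regularity that the definitions in [1] presuppose.

**Assumption 1** (standing). The functions $\widetilde F$ and $\widehat G$ are Borel in $\xi$. For each $\xi$, they are locally Lipschitz in $\tau$ on a fixed open neighborhood of $\widetilde{\mathcal M}$.

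Let $\widetilde{\mathcal L}=\widetilde F+\mu\widehat G$. As in [1, Appendices G and H], multipliers lie in $I=[\mu_{\min},\mu_{\max}]$, and for $\tau\in\widetilde{\mathcal M}$ we set

$$
Q(\tau,\xi)=\{\mu\in I: 0\in\partial^c\widetilde{\mathcal L}(\tau,\mu,\xi)\},\qquad
\Phi(\tau,\xi)=\operatorname{conv}\bigcup_{\mu\in Q(\tau,\xi)}\partial^c\widetilde{\mathcal L}(\tau,\mu,\xi). \tag{1}
$$

For any random mapping $\Psi$, write $\Psi_N(\tau)=\frac1N\sum_{i=1}^N\Psi(\tau,\xi^i)$. Its empirical and population stationary sets are

$$
\begin{aligned}
S_N(\Psi)&=\{\tau\in\widetilde{\mathcal M}:0\in\Psi_N(\tau)+\mathcal N_{\widetilde{\mathcal M}}(\tau)\},\\
\Psi^*&=\{\tau\in\widetilde{\mathcal M}:0\in\mathbb E[\Psi(\tau,\xi)]+\mathcal N_{\widetilde{\mathcal M}}(\tau)\}.
\end{aligned}
$$

### 2.2 The existing convergence rate theorem

In [1, Section 5.2 and Appendix G], stationarity of the SAA solution is expressed as $\tau_N\in S_N(\Phi)$. Theorem 8 of [1] makes three further hypotheses.

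- **(H1)** There are $\gamma,\zeta>0$ such that, for all $N\ge N^*$, almost surely
$$d(\tau_N,\Phi^*)\le\gamma\sup_{\tau\in\widetilde{\mathcal M}}\mathbb D\big(\Phi_N(\tau),\mathbb E[\Phi(\tau,\xi)]\big)^\zeta .$$
- **(H2)** The mapping $\Phi$ is stochastically piecewise continuous in the sense of [2], and is the union of finitely many pieces $\Phi_j$ with domains $\mathbb T_j$. For some $\widetilde\gamma>0$ and all $\tau,\tau'\in\mathbb T_j\cap\widetilde{\mathcal M}$,
$$\mathbb H\big(\Phi_j(\tau,\xi),\Phi_j(\tau',\xi)\big)\le\widetilde\kappa(\xi)\|\tau-\tau'\|^{\widetilde\gamma},$$
where $\widetilde\kappa$ has a finite moment generating function near zero.
- **(H3)** The initial states and disturbances have bounded supports.

Its conclusion is that for each $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that, for all sufficiently large $N$,

$$
\mathrm{Prob}\{d(\tau_N,\Phi^*)\ge\epsilon\}\le c(\epsilon)e^{-\beta(\epsilon)N}. \tag{2}
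$$

## 3 The Proposed Covering Method

This section isolates the properties of a random mapping that the argument needs, and then proves the only probabilistic estimate of the paper.

### 3.1 Admissible mappings

**Definition 1.** Let $Z$ be a compact subset of a Euclidean space. A mapping $\Psi:Z\times\widetilde\Xi\rightrightarrows\mathbb R^m$ is *admissible* if

1. its values are convex, possibly empty, and contained in one ball $\mathcal B_R$;
2. $\Psi(\cdot,\xi)$ has closed graph for every $\xi$;
3. the graph of $\Psi$ is Borel.

Property 2 holds for any finite union of continuous compact-valued pieces on closed regions, whether or not the regions depend on $\xi$.

We use three textbook facts.

- **(F1)** If a measurable random set $C\subset\mathcal B_R$ is almost surely nonempty, compact and convex, then so is $\mathbb E[C]$, and $s(\mathbb E[C],u)=\mathbb E[s(C,u)]$ [11, Section 2.1].
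- **(F2)** If $X_1,\dots,X_N$ are i.i.d., take values in an interval of length $\ell$, and have mean $-a<0$, then $\mathrm{Prob}\{\sum_iX_i\ge0\}\le e^{-2Na^2/\ell^2}$ [12].
- **(F3)** If a Borel set $A\subset\mathbb R^k\times\mathbb R^l$ has compact sections $\{y:(x,y)\in A\}$, then its projection onto $\mathbb R^k$ is Borel [13, Theorem 18.18]. This is used only for measurability.

### 3.2 The covering lemma

**Lemma 1.** *Let $\Psi$ be admissible. Let $K\subset Z\times\mathbb R^m$ be closed, and suppose that $y\notin\mathbb E[\Psi(z,\xi)]$ for every $(z,y)\in K$. Then there are $c,\beta>0$ such that, for all $N\ge1$,*

$$
\mathrm{Prob}\{y\in\Psi_N(z)\text{ for some }(z,y)\in K\}\le ce^{-\beta N}.
$$

*Proof.* Since $\Psi_N(z)\subset\mathcal B_R$, we may intersect $K$ with $Z\times\mathcal B_R$, which makes it compact. Fix $(z,y)\in K$. There is a unit vector $u$ with

$$
\mathbb E\big[s(\Psi(z,\xi)-y,\,u)\big]<0. \tag{3}
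$$

Indeed, if $\Psi(z,\xi)$ is empty with positive probability, the left side is $-\infty$ for every $u$. Otherwise, strictly separate $y$ from $\mathbb E[\Psi(z,\xi)]$ and use (F1).

For $r>0$, let $K_r$ consist of the points of $K$ at distance at most $r$ from $(z,y)$, and put

$$
h_r(\xi)=\max\Big\{-\frac1r,\ \sup_{(z',y')\in K_r}s(\Psi(z',\xi)-y',\,u)\Big\}.
$$

By compactness, the supremum is attained unless it is $-\infty$. Hence $h_r$ is Borel by (F3). Its values lie in $[-1/r,2R]$.

As $r\downarrow0$, $h_r(\xi)$ decreases to $s(\Psi(z,\xi)-y,u)$. The limit is clearly at least this large. Conversely, suppose the limit is at least $t\in\mathbb R$. For small $r$ there are then $(z_r,y_r)\in K_r$ and $v_r\in\Psi(z_r,\xi)$ with $\langle v_r-y_r,u\rangle\ge t$. The $v_r$ are bounded, so they have a cluster point $v$ as $r\downarrow0$. The closed graph gives $v\in\Psi(z,\xi)$, and $\langle v-y,u\rangle\ge t$.

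By (3) and monotone convergence, we can fix $r>0$ with $\mathbb E[h_r]=-a<0$. Suppose that $y'\in\Psi_N(z')$ for some $(z',y')\in K_r$, say $y'=\frac1N\sum_iv_i$ with $v_i\in\Psi(z',\xi^i)$. Then

$$
\sum_{i=1}^Nh_r(\xi^i)\ \ge\ \sum_{i=1}^N\langle v_i-y',u\rangle=0 .
$$

By (F2), this has probability at most $\exp\big(-2Na^2/(2R+1/r)^2\big)$.

Each point of $K$ thus has a deterministic neighborhood in $K$ with an exponential bound. Finitely many of these cover $K$. Take $c$ to be their number and $\beta$ the smallest of their exponents. (If $K$ is empty, any constants work.) $\square$

## 4 Theoretical Analysis

We first record the regularity of $\Phi$. Each convergence result then follows from a choice of the set $K$ in Lemma 1.

### 4.1 Continuity properties

**Proposition 1.** *Under Assumption 1, the mapping $\Phi$ in (1) has convex values and satisfies properties 2 and 3 of Definition 1.*

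*Proof.* This is routine Clarke calculus; see Appendix A. $\square$

### 4.2 Convergence rate of stationary points

**Theorem 1.** *Let $\Psi:\widetilde{\mathcal M}\times\widetilde\Xi\rightrightarrows\mathbb R^n$ be admissible. For every $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that, for all $N\ge1$,*

$$
\mathrm{Prob}\{d(\tau,\Psi^*)\ge\epsilon\text{ for some }\tau\in S_N(\Psi)\}\le c(\epsilon)e^{-\beta(\epsilon)N}. \tag{4}
$$

*Proof.* Take

$$
K=\{(\tau,y):\ \tau\in\widetilde{\mathcal M},\ d(\tau,\Psi^*)\ge\epsilon,\ -y\in\mathcal N_{\widetilde{\mathcal M}}(\tau)\}.
$$

The last condition says that $\langle y,\tau'-\tau\rangle\ge0$ for all $\tau'\in\widetilde{\mathcal M}$, so $K$ is closed. No $(\tau,y)\in K$ has $y\in\mathbb E[\Psi(\tau,\xi)]$, since that would put $\tau$ in $\Psi^*$. The event in (4) is exactly the event in Lemma 1. $\square$

**Theorem 2.** *Under Assumption 1, the bound (4) holds for the mapping $\Phi$ in (1). In particular, every SAA solution $\tau_N\in S_N(\Phi)$ satisfies (2) for all $N\ge1$, without (H1), (H2) or (H3).*

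*Proof.* If $\Phi$ is bounded, it is admissible by Proposition 1, and Theorem 1 applies directly.

Boundedness is derived in [1] from its Theorem 5, but truncation makes that step unnecessary. The mapping $\Psi=\Phi\cap\mathcal B_1$ is always admissible. By (1), every nonempty value of $\Phi$ contains $0$. If $\tau\in S_N(\Phi)$, all the sets $\Phi(\tau,\xi^i)$ are nonempty, so $0\in\Psi_N(\tau)$ and $\tau\in S_N(\Psi)$. Also $\Psi^*\subset\Phi^*$, so $d(\tau,\Phi^*)\le d(\tau,\Psi^*)$. Hence (4) for $\Psi$ implies (4) for $\Phi$. $\square$

This completes the proof of Theorem 8 of [1]. The rest of the section is supplementary.

**Remark 1.** The truncation step exposes a degeneracy in (1): $\Phi^*$ consists exactly of the points at which almost every scenario has a multiplier of its own. Moreover, [1] defines $\mathbb D$ only for nonempty sets. Read literally, (H1) therefore requires $\mathbb E[\Phi(\tau,\xi)]\ne\varnothing$ for all $\tau$. This forces $\Phi^*=\widetilde{\mathcal M}$, and then (2) holds for every $\tau_N\in\widetilde{\mathcal M}$, stationary or not. Lemma 1 and Theorem 1 make no use of this degeneracy, and neither do the next two results.

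### 4.3 Two further consequences

The usual KKT system of the SAA problem has a single multiplier. Let $F_N$ and $G_N$ be the sample means of $\widetilde F$ and $\widehat G$. For $(\tau,\mu)\in\widetilde{\mathcal M}\times I$, the system is

$$
0\in\partial^cF_N(\tau)+\mu\,\partial^cG_N(\tau)+\mathcal N_{\widetilde{\mathcal M}}(\tau),\qquad G_N(\tau)=0. \tag{5}
$$

Its solutions need not have $\tau\in S_N(\Phi)$. Let $\mathcal K^*\subset\widetilde{\mathcal M}\times I$ be the solution set of the weak population system

$$
0\in\mathbb E\big[\partial^c\widetilde F(\tau,\xi)+\mu\,\partial^c\widehat G(\tau,\xi)\big]+\mathcal N_{\widetilde{\mathcal M}}(\tau),\qquad\mathbb E[\widehat G(\tau,\xi)]=0. \tag{6}
$$

**Assumption 2.** The quantities $\|\partial^c\widetilde F\|$, $\|\partial^c\widehat G\|$ and $|\widehat G|$ are bounded on $\widetilde{\mathcal M}\times\widetilde\Xi$.

This holds, for example, under (H3) when the feedback law is defined and locally Lipschitz at every state and positive definite $\Lambda$. In that case $\widetilde F$ and $\widehat G$ are finite compositions of locally Lipschitz maps of $(\tau,\xi)$, and so are Lipschitz on compact sets.

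**Theorem 3.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that, for all $N\ge1$,*

$$
\mathrm{Prob}\{d((\tau,\mu),\mathcal K^*)\ge\epsilon\text{ for some solution }(\tau,\mu)\in\widetilde{\mathcal M}\times I\text{ of (5)}\}\le c(\epsilon)e^{-\beta(\epsilon)N}.
$$

*Proof.* For $z=(\tau,\mu)\in Z=\widetilde{\mathcal M}\times I$, put

$$
\Psi(z,\xi)=\big(\partial^c\widetilde F(\tau,\xi)+\mu\,\partial^c\widehat G(\tau,\xi)\big)\times\{\widehat G(\tau,\xi)\}. \tag{7}
$$

This mapping is admissible by Assumption 2 and Appendix A. The set

$$
K=\{(z,(y,0)):\ z\in Z,\ d(z,\mathcal K^*)\ge\epsilon,\ -y\in\mathcal N_{\widetilde{\mathcal M}}(\tau)\}
$$

is closed, and it satisfies the hypothesis of Lemma 1 by (6). The Clarke subdifferential of a sum lies in the sum of the subdifferentials [14, Section 2.3]. Thus every solution $z$ of (5) has $(y,0)\in\Psi_N(z)$ for some $y\in-\mathcal N_{\widetilde{\mathcal M}}(\tau)$. Lemma 1 gives the bound. $\square$

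The expectation in (6) cannot in general be moved inside the subdifferential [9, Corollary 3].

Lemma 1 also recovers the uniform estimate behind the original proof when the regions in (H2) do not depend on the scenario. This covers estimators that are known only to satisfy an error bound. Appendix H of [1] also considers scenario-dependent regions; Theorems 1 and 2 allow these, but the next statement does not.

**Proposition 2.** *Let $\Psi$ be admissible on $\widetilde{\mathcal M}$ with nonempty values in $\mathbb R^n$. Suppose it is a finite union of Hölder pieces as in (H2), with deterministic domains $\mathbb T_j$ and a finite, integrable $\widetilde\kappa$. Then for each $\delta>0$ there are $c,\beta>0$ such that, for all $N\ge1$,*

$$
\mathrm{Prob}\Big\{\sup_{\tau\in\widetilde{\mathcal M}}\mathbb D\big(\Psi_N(\tau),\mathbb E[\Psi(\tau,\xi)]\big)>\delta\Big\}\le ce^{-\beta N}.
$$

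*Consequently, any $\tau_N$ satisfying (H1) for $\Psi$ satisfies (2) for $\Psi$ when $N\ge N^*$.*

*Proof.* See Appendix B. $\square$

## 5 Case Study

Two scalar examples illustrate the scope of the results. They are abstract instances and do not come from a particular controller. In both, $\widetilde{\mathcal M}=[-1,1]$, the scenario $\xi$ equals $\pm1/4$ with equal probability, and $\bar\xi_N$ is the sample mean.

### 5.1 A problem without an error bound

Let $\Psi(\tau,\xi)=\{\psi(\tau)-\xi\}$, where $\psi(\tau)=\operatorname{sign}(\tau)e^{-1/|\tau|}$ and $\psi(0)=0$. Then $\Psi^*=\{0\}$, the empirical solution is $\tau_N=\psi^{-1}(\bar\xi_N)$, and the uniform deviation is $|\bar\xi_N|$.

For odd $N$, the event $|\bar\xi_N|=1/(4N)$ has positive probability. On it, (H1) would give $1/\log(4N)\le\gamma(4N)^{-\zeta}$, which is false for large $N$. Theorem 1 nevertheless applies.

### 5.2 Separate and common multipliers

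Let $\widetilde F(\tau,\xi)=(\tau-\xi)^2/2$ and $\widehat G=0$. Then $\Phi(\tau,\xi)$ is nonempty only for $\tau=\xi$, so $\Phi^*=\varnothing$. Theorem 2 says only that $S_N(\Phi)$ is rarely nonempty; the exact probability is $2^{1-N}$.

In contrast, (5) always has the solution $\tau=\bar\xi_N$, and $\mathcal K^*=\{0\}\times I$. Theorem 3 gives exponential concentration around the true minimizer.

## 6 Conclusion

The exponential rate of [1] follows from separation, monotone convergence, Hoeffding's inequality and a finite cover. It needs no error bound, Hölder modulus or uniform law. Under uniform bounds on subgradients and constraint values, the same argument handles KKT points with a common bounded multiplier. As in [1], the constants depend on the problem and on $\epsilon$, and are not explicit. The results concern solutions of the empirical stationarity conditions and do not address whether a particular algorithm finds them.

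## Appendix A. Proof of Proposition 1

We use the following properties of locally Lipschitz functions [14, Sections 2.1 and 2.3]. The mapping $\partial^cf$ is locally bounded, has closed graph and has nonempty convex values. It satisfies $\partial^c(f+tg)\subset\partial^cf+t\,\partial^cg$ for real $t$. Its support function is the Clarke directional derivative $f^\circ$.

Let

$$
A=\{(\xi,\tau,\mu,y):\ \tau\in\widetilde{\mathcal M},\ \mu\in I,\ y\in\partial^c\widetilde{\mathcal L}(\tau,\mu,\xi)\}.
$$

For fixed $\xi$, the section of $A$ is bounded by the sum rule and compactness of $\widetilde{\mathcal M}\times I$. It is also closed. Indeed, if $(\tau_k,\mu_k)\to(\tau,\mu)$, then

$$
\partial^c\widetilde{\mathcal L}(\tau_k,\mu_k,\xi)\subset\partial^c\widetilde{\mathcal L}(\tau_k,\mu,\xi)+(\mu_k-\mu)\,\partial^c\widehat G(\tau_k,\xi),
$$

and the last term tends to $\{0\}$.

The set $A$ is Borel. The function $\widetilde{\mathcal L}$ is continuous in $(\tau,\mu)$ and Borel in $\xi$, hence jointly Borel. For each $u$, so is

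$$
\widetilde{\mathcal L}^\circ(\tau,\mu,\xi;u)=\limsup_{q\to0,\ t\downarrow0}\frac{\widetilde{\mathcal L}(\tau+q+tu,\mu,\xi)-\widetilde{\mathcal L}(\tau+q,\mu,\xi)}{t},
$$

because $q$ and $t$ may be taken rational. The set $A$ is defined by the countably many inequalities $\langle y,u\rangle\le\widetilde{\mathcal L}^\circ(\tau,\mu,\xi;u)$ with $u\in\mathbb Q^n$.

The values of $\Phi$ are convex by definition. By Carathéodory's theorem, $y\in\Phi(\tau,\xi)$ if and only if there are convex weights $\theta_k$ and pairs $(\mu_k,y_k)$, $0\le k\le n$, such that

$$
y=\sum_{k=0}^n\theta_ky_k,\qquad(\xi,\tau,\mu_k,0)\in A,\qquad(\xi,\tau,\mu_k,y_k)\in A .
$$

These conditions define a Borel set whose section at each $\xi$ is compact. Now project out the variables $(\theta_k,\mu_k,y_k)$. The graph of $\Phi(\cdot,\xi)$ is compact as a continuous image of a compact set, and the graph of $\Phi$ is Borel by (F3). $\square$

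The argument for $A$ applies equally to the graphs of $\partial^c\widetilde F$ and $\partial^c\widehat G$. The graph of (7) is obtained by projecting $v_1,v_2$ out of the conditions

$$
v_1\in\partial^c\widetilde F(\tau,\xi),\qquad v_2\in\partial^c\widehat G(\tau,\xi),\qquad y=\big(v_1+\mu v_2,\ \widehat G(\tau,\xi)\big).
$$

Hence (7) also satisfies properties 2 and 3 of Definition 1.

## Appendix B. Proof of Proposition 2

Partition $\widetilde{\mathcal M}$ into finitely many classes according to the index set $\{j:\tau\in\mathbb T_j\}$. On one class $C$, the mapping $\Psi$ is a union of the same pieces, so it satisfies their Hölder bound.

The nonempty compact convex subsets of $\mathcal B_R$ form a complete space under $\mathbb H$. Hence the restriction of $\Psi(\cdot,\xi)$ to $C$ extends to a mapping $\overline\Psi(\cdot,\xi)$ on the closure $\overline C$ with the same Hölder bound. This extension is continuous in $\tau$ and, as a pointwise limit, Borel in $\xi$. It is therefore admissible.

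The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit sphere. So (F1) and the integrability of $\widetilde\kappa$ show that $\mathbb E[\overline\Psi(\cdot,\xi)]$ is continuous. Thus

$$
K=\{(\tau,y)\in\overline C\times\mathbb R^n:\ d(y,\mathbb E[\overline\Psi(\tau,\xi)])\ge\delta\}
$$

is closed. Apply Lemma 1 to $\overline\Psi$ and $K$, and sum over the classes. For the last assertion, choose $0<\delta<(\epsilon/\gamma)^{1/\zeta}$. $\square$
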